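# LIMITS OF SELF-WEIGHT DESIGN IN MULTI-TASK DECISION SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the multi-task diffusion scheme of Marano and Sayed, the only free parameters of the combination matrix are the self-weights. We determine what these parameters can guarantee when they are fixed before the clusters are known. We assume error-free clustering, work in the slow-adaptation limit, and take the worst case over networks and connected clusters of $n$ agents. Deterministic self-weights guarantee a variance reduction smaller than 4 and only a bounded error exponent. Self-weights drawn at random, independently of the cluster, do better. The optimal reduction of the expected variance is $(1+o(1))\log_4 n$. The optimal error exponent, at any fixed confidence over the draw, has order $n^{1/N}$. The integer $N\ge3$ is an explicit function of one parameter of the finite-alphabet likelihoods, and the converse excludes countably many values of that parameter.

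*Index Terms*— Diffusion schemes, multi-task decisions, randomized self-weights, error exponents, minimax bounds.

## 1. INTRODUCTION

We study a network whose agents must identify their own state of nature from streaming data. Agents that share a state form a cluster, and the clusters are unknown when the system is deployed. In the scheme of Marano and Sayed [1, 2], agent $k$ keeps a constant self-weight $a_k$ and divides the remaining weight equally among the neighbors it believes to be in its cluster. Assuming these beliefs are correct, [1] shows that cooperation divides the steady-state variance by a factor between 1 and the number of agents.

We ask how much of this range can be secured by choosing the self-weights well. For connected clusters of size $n$ and small step-sizes, the worst-case answers are as follows.

| Self-weights | Variance reduction | Error exponent |
|---|---|---|
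| deterministic, fixed in advance | $4(n-1)/n$ | $O(1)$ |
| random, fixed in advance | $(1+o(1))\log_4 n$ | $\Theta(n^{1/N})$ |
| tuned to the cluster | $n$ | $\Theta(n)$ |

The middle row is our main contribution. There, the variance is averaged over the draw (Theorem 1). The exponent holds with any prescribed probability below one, and its converse excludes the values where $N$ jumps (Theorem 2). The designs need no knowledge of the graph and no coordination, while the converses allow both.

Our work belongs to the line of research on the influence of the combination matrix. Its Perron vector is known to govern the error exponent of diffusion detectors [3]. On a known graph this vector can be optimized through the edge weights [4], or through the self-weights alone [5], which gives the last row. The first row is elementary and rests on the observation of Golub and Jackson that a prominent agent spoils averaging [6]. The recent limit in [7] concerns a constant-factor loss in error probability for single-task networks. For independent, identically distributed (IID) weights, the ratio in (3) below was studied in [8, 9], and its $1/\log n$ behavior for tail index one appears in [10]. Those results motivate our heavy-tailed designs, but they correspond to equal degrees. We know of no earlier minimax results for random self-weights over arbitrary clusters.

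## 2. SELF-WEIGHT DESIGN FORMULATION

The network is an undirected graph with $S$ agents. The states of nature are $H\ge2$ distinct, strictly positive probability mass functions (PMFs) $p_1,\dots,p_H$ on a finite alphabet. A *cluster* is any set $\mathcal C$ of at least two agents that induces a connected subgraph. Its agents observe IID samples $x_\ell(j)$ from one of the PMFs.

Let $d_k$ be the number of neighbors of $k$ in $\mathcal C$, excluding $k$. As in the analysis of [1], clustering is assumed error-free throughout. The combination matrix $A$ on $\mathcal C$ then has diagonal entries $a_k\in(0,1)$, and $a_{k\ell}=(1-a_k)/d_k$ for neighbors $\ell$. The steady-state status of agent $k$ is distributed as

$$w_k^{(h)}=\sum_{j\ge1}\mu(1-\mu)^{j-1}\sum_{\ell\in\mathcal C}[A^j]_{k\ell}\log p_h(x_\ell(j)),\tag{1}$$

where $\mu$ is the step-size. The agent selects the $h$ that maximizes (1).

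Put $\tau_k=1/(1-a_k)$. By detailed balance and aperiodicity, the rows of $A^j$ converge geometrically to the Perron vector

$$\pi_k=\frac{d_k\tau_k}{\sum_{\ell\in\mathcal C}d_\ell\tau_\ell}.\tag{2}$$

Only ratios matter in (2), so we allow any positive vector $\tau$. The variance factor $\beta_k(A)=\lim_{\mu\to0}\sum_{j,\ell}\mu(1-\mu)^{2j-2}[A^j]_{k\ell}^2$ of [1, Th. 1] satisfies

$$2\beta_k(A)=Y\triangleq\sum_{\ell\in\mathcal C}\pi_\ell^2.\tag{3}$$

An isolated agent has $Y=1$, so $1/Y$ is the variance reduction.

Given $\tau$, let $P_k(\mu)$ be the error probability of agent $k$, maximized over the true state. The lower and upper error exponents of the cluster are

$$I^-=\min_k\liminf_{\mu\to0}\,[-\mu\log P_k(\mu)],\qquad I^+=\max_k\limsup_{\mu\to0}\,[-\mu\log P_k(\mu)].$$

A *design* is a random vector $(\tau_1,\dots,\tau_S)$, drawn once and independently of the data. Its joint law may depend on the network, the PMFs and the cluster size $n$, but not on $\mathcal C$ or $\mu$. The worst cluster may depend on this law, but not on the draw. Logarithms are natural unless a base is shown, and $L=\log n$.

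The exponents are controlled by the number of agents needed to overturn a decision. Define

$$\theta=\min_{h\ne h'}\frac{D(p_h\|p_{h'})}{D(p_h\|p_{h'})+\max_x\log[p_{h'}(x)/p_h(x)]},\tag{4}$$

where $D$ is the Kullback–Leibler divergence. Any pair can be ordered so that $D(p_h\|p_{h'})\le D(p_{h'}\|p_h)<\max\log(p_{h'}/p_h)$. Hence $0<\theta<1/2$. Let $\Pi_r$ denote the sum of the $r$ largest entries of $\pi$.

**Lemma 1** *Fix $\theta'<\theta<\theta''$. There are constants $c_1,c_2>0$, depending only on $\theta',\theta''$ and the PMFs, such that $\Pi_r\le\theta'$ implies $I^-\ge c_1r$, and $\Pi_r\ge\theta''$ implies $I^+\le c_2r$.*

PROOF Let $h$ be true and $h'\ne h$. The ratio $\xi=\log(p_h/p_{h'})$ is bounded. Call its mean $D$ and its minimum $-B$. Up to a term bounded deterministically by $O(\mu)$, the difference $w_k^{(h)}-w_k^{(h')}$ equals

$$\sum_{j\ge1}\sum_\ell\mu(1-\mu)^{j-1}\pi_\ell\,\xi(x_\ell(j)).\tag{5}$$

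Let $Q$ index the $r$ largest entries of $\pi$.

Suppose $\Pi_r\le\theta'$. The terms with $\ell\in Q$ sum to at least $-B\Pi_r$, and the sum of the others has mean $D(1-\Pi_r)$. An error requires the latter to fall $(D+B)(\theta-\theta')-O(\mu)$ below its mean. Its squared coefficients sum to at most $\mu/r$, because $\pi_\ell\le1/r$ outside $Q$. Hoeffding's inequality and a union bound over $h'$ give the first claim.

Suppose $\Pi_r\ge\theta''$. Take a pair attaining (4), and $t$ with $\theta''(1-e^{-t})>\theta$. With probability at least $(\min_x p_h(x))^{r\lceil t/\mu\rceil}$, we have $\xi(x_\ell(j))=-B$ for all $\ell\in Q$ and $j\le\lceil t/\mu\rceil$. Given this event, (5) has variance $O(\mu)$ and mean at most $D-(D+B)\theta''(1-e^{-t})<0$. The conditional error probability therefore tends to one. ■

**Proposition 1** *Equal self-weights give $Y\le n/(4(n-1))$ on every cluster of size $n$. On the complete bipartite network with $n$ agents per side, every deterministic design has a cluster of size $n$ with $Y\ge n/(4(n-1))$ and with $I^+$ bounded by a constant depending only on the PMFs.*

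PROOF A cluster has $m\ge n-1$ edges, and $\sum_kd_k^2=\sum_{\text{edges }k\ell}(d_k+d_\ell)\le m(m+1)$. Dividing by $4m^2$ gives the first claim. For the second, take an agent $k$ with the largest $\tau_k$ and $n-1$ of its neighbors. On this star $\pi_k\ge1/2$, so $Y\ge\pi_k^2+(1-\pi_k)^2/(n-1)\ge n/(4(n-1))$. Lemma 1 applies with $r=1$ and $\theta''=1/2$. ■

## 3. NETWORK CONSTRUCTION

Both converses start from a degree sequence that is bad for every IID design. We realize it as a connected graph, and then plant many copies of that graph in one network.

**Lemma 2** *Even integers $d_1\ge\dots\ge d_n\ge2$ are the degrees of a connected simple graph if*

$$\sum_{k\le r}d_k\le r(r-1)+\sum_{k>r}\min(d_k,r)\tag{6}$$

*holds for $r=n$ and for every $r$ with $d_r>d_{r+1}$.*

PROOF A simple graph with these degrees exists by the Erdős–Gallai theorem [11], in the form given in [12]. If it is disconnected, pick an edge $uv$ on a cycle and an edge $u'v'$ in another component. Replacing them by $uu'$ and $vv'$ preserves the degrees and merges the two components. Repeat until the graph is connected. ■

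**Lemma 3** *Let $n$ be large, and let $F$ be a random connected graph on $\{1,\dots,n\}$ with at most $nL$ edges. Let $f$ be a symmetric, $[0,1]$-valued function of $\pi$ that is $L$-Lipschitz in the $\ell_1$ norm. Suppose that $\mathbb Ef(\pi)\ge v$ on $F$ whenever the $\tau_k$ are IID, finitely supported and independent of $F$. Then there is a network of $n^4$ agents in which every design has a cluster of size $n$ with $\mathbb Ef(\pi)\ge v-3L^{-2}$.*

PROOF Set $S=n^4$ and perform $M=\lceil SL^6\rceil$ independent trials. Each trial draws a copy of $F$ and labels its vertices with IID uniform agents. If the labels are distinct, its edges are added to the network.

Call a trial *good* if its labels are distinct and no other trial adds an edge between two of them. A good trial is a cluster that induces exactly its copy of $F$. A trial fails to be good with probability at most $n^2/S+MnL(n/S)^2=O(L^7/n)$. By Markov's inequality, with probability tending to one, all but a fraction $L^{-2}$ of the trials are good.

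For $\tau\in(0,\infty)^S$, let $f_j(\tau)$ be the value of $f$ on the graph drawn in trial $j$, with weights read from its labels. For fixed $\tau$, these values are IID with mean at least $v$. Let $\mathcal T$ be the set of vectors with entries $(1+1/n)^i$, for integers $0\le i\le n^6$. By Hoeffding's inequality,

$$\frac1M\sum_jf_j(\tau)\ge v-L^{-2}\quad\text{for all }\tau\in\mathcal T,\tag{7}$$

except with probability at most $(n^6+1)^Se^{-2SL^2}\to0$. Fix an outcome with both properties.

Now take any $\tau$. Sort its distinct values, scale the smallest to 1, and reduce to $n^3$ every ratio of consecutive values that exceeds $n^3$. In any trial, the vertices separated from that trial's largest value by such a gap have Perron mass at most $n\cdot n\cdot n^{-3}$, both before and after the change. The other vertices keep their mutual ratios. All entries now lie in $[1,n^{3S}]$, so rounding down to powers of $1+1/n$ gives a vector in $\mathcal T$.

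These two operations move the Perron vector of each trial by $O(1/n)$ in $\ell_1$. Thus (7) holds for every $\tau$ with $v-2L^{-2}$ on the right, and the average over good trials is at least $v-3L^{-2}$. Take the expectation over the design and select a good trial whose expectation is at least the average. ■

Adding one agent adjacent to all others makes the network connected and leaves these clusters unchanged.

## 4. VARIANCE CHARACTERIZATION

**Theorem 1** *In the setting of Sec. 2, the following hold as $n\to\infty$.*

*(a) There is an IID design, depending only on $n$, such that every cluster of at least $n$ agents in every network satisfies*

$$\mathbb EY\le\frac{\log4}{L}+O\Big(\frac{\log L}{L^2}\Big).$$

*(b) There are networks of $n^4$ agents in which every design has a cluster of size $n$ with $\mathbb EY\ge(1-o(1))(\log4)/L$.*

PROOF OF (a) Set $\delta=1/L$ and $K=\delta^{3/2}\sqrt n$. Define $\gamma$ by $K^\gamma=2(1+\delta)/(1-\delta)$, so that $\gamma=(\log4)/L+O(L^{-2}\log L)$. Draw the $\tau_k$ with density $c\,t^{\gamma-2}$ on $(1,K)$. The normalizing constant $c$ tends to 1, and for large $n$ the density is at most $3t^{-2}$.

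Write $V=\sum_kd_k\ge n$, $Z=\sum_kd_k\tau_k\ge V$, $R_k=Z-d_k\tau_k$ and $g_k(t)=d_k/(d_kt+R_k)$. Then $\pi_k=\tau_kg_k(\tau_k)$ and $\pi_k^2=-\tau_k^2g_k'(\tau_k)$. Integrating by parts in $\tau_k$ and summing over $k$ gives

$$\mathbb EY=\gamma+c\,\mathbb E\sum_k\big[g_k(1)-K^\gamma g_k(K)\big].\tag{8}$$

Call $k$ *light* if $d_k\le\delta V/K$. At most $K/\delta$ agents are not light, and they span at most $K^2/(2\delta^2)\le\delta V/2$ of the $V/2$ edges. The light agents therefore have total degree at least $(1-\delta)V/2$. Each of them satisfies $g_k(K)\ge d_k/((1+\delta)Z)$. Hence $K^\gamma\sum_kg_k(K)\ge V/Z$, and (8) yields

$$\mathbb EY\le\gamma+c\sum_kd_k\,\mathbb E\Big[\frac1{d_k+R_k}-\frac1Z\Big]\le\gamma+c\sum_kd_k\,\mathbb E\frac{\pi_k}{d_k+R_k}.\tag{9}$$

For large $n$ we have $\mathbb E\tau_k\ge L/3$ and $\mathbb E\tau_k^2\le3K$, and the light agents other than $k$ have total degree at least $V/3$. Their contribution to $R_k$ has mean at least $LV/9$ and variance at most $3\delta V^2$. By Chebyshev's inequality, $R_k\ge LV/18$ except with probability $O(L^{-3})$. On this event $\pi_k\le\min(1,18\tau_k/L)$, and this bound has mean $O(L^{-1}\log L)$. Off the event we use $d_k+R_k\ge V$. The last sum in (9) is therefore $O(L^{-2}\log L)$. ■

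PROOF OF (b) Fix $\epsilon\in(0,1/3)$. Set $\Delta=n/\sqrt L$, and now define $\gamma$ by $\Delta^\gamma=4(1-\epsilon)^2/(1+\epsilon)^2$. Let $\nu$ be the probability measure on $[1,\Delta]$ with distribution function

$$G(x)=(1-\epsilon)(x/\Delta)^\gamma\quad(1\le x<\Delta),\qquad G(\Delta)=1.$$

It has an atom $\epsilon$ at $\Delta$ and an atom larger than $1/4$ at 1. Let $X_1,\dots,X_n$ be IID with law $\sigma\nu(dx)/x$. The normalizing constant satisfies $\sigma=\mathbb EX_1\in[1,4]$.

*Step 1: these weights are bad for every IID design.* Let the $\tau_k$ be IID, finitely supported and independent of the $X_k$. Let $Y^*$ be (3) with $X_k$ in place of $d_k$. Put

$$\psi(x)=n\sigma\,\mathbb E\frac{\tau_1}{x\tau_1+\sum_{\ell\ge2}X_\ell\tau_\ell}.$$

By symmetry, $\int\psi\,d\nu=n\mathbb E\pi_1=1$ and $\mathbb EY^*=-\int x\psi'(x)\,\nu(dx)$. On $(1,\Delta)$ we have $x\,\nu(dx)=\gamma G(x)\,dx$, and Fubini's theorem gives $-\int_1^\Delta\psi'G\,dx=1-\psi(\Delta)$. Jensen's inequality gives $-\psi'\ge\psi^2/(n\sigma)$, which we use at the atom $\Delta$. Dropping the atom at 1 and minimizing over $\psi(\Delta)$,

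$$\mathbb EY^*\ge\gamma(1-\psi(\Delta))+\frac{\epsilon\,\psi(\Delta)^2}{4\sqrt L}\ge\gamma-\frac{\gamma^2\sqrt L}{\epsilon}=(1-o(1))\gamma,\tag{10}$$

uniformly in the law of $\tau_1$.

*Step 2: they are nearly proportional to the degrees of a graph.* Let $b=L^{1/4}$, and let $d_k$ be the smallest even integer that is at least $bX_k$. Define $G_n(x)=(n\sigma)^{-1}\sum_kX_k\mathbb I(X_k\le x)$, which has mean $G(x)$. The terms $X_k\mathbb I(X_k\le x)$ are at most $\Delta$ and have total variance at most $n\sigma\Delta$. Bernstein's inequality gives

$$\mathbb P\big(|G_n(x)-G(x)|>L^{-1/8}\big)\le2e^{-L^{1/4}/3}.$$

Apply this at $\Delta$ and at the powers of 2 in $[1,\Delta)$, and use monotonicity and $2^\gamma\to1$. Outside an event of probability $o(1/L)$, we obtain $G_n=G+o(1)$ uniformly on $[1,\Delta/2)\cup\{\Delta\}$. In particular $\sum_kd_k=(1+o(1))T$, where $T=bn\sigma$. Sort the degrees and check (6) in three ranges.

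If $r\le b$, the right side equals $r(n-1)$, while $d_1\le b\Delta+2=o(n)$. If $r\ge n^{2/3}$, then $r(r-1)\ge\sum_kd_k$.

If $b<r<n^{2/3}$, split the $X_k$ at $\Delta/r$. The left side of (6) is at most

$$(1+2/b)\big[b\Delta+T\big(G_n(\Delta)-G_n(\Delta/r)\big)\big]=T\big[1-G(\Delta/r)+o(1)\big].$$

The right side is at least $\sum_{k=1}^n\min(d_k,r)-r\ge T[G(r/b)-o(1)]$. So (6) follows from

$$G(\Delta/r)+G(r/b)\ge2\sqrt{G(\Delta/r)\,G(r/b)}=(1+\epsilon)b^{-\gamma/2}\to1+\epsilon.$$

*Step 3: planting.* Let $F$ be the graph given by Lemma 2, or a path on the exceptional event. Since $bX_k\le d_k\le(1+2/b)bX_k$, on $F$ we have

$$\mathbb EY\ge(1+2/b)^{-2}\,\mathbb EY^*-o(1/L)\ge(1-o(1))\gamma.$$

Apply Lemma 3 with $f=Y$. Finally $\gamma L\to2\log[2(1-\epsilon)/(1+\epsilon)]$, and $\epsilon$ is arbitrary. ■

The optimal design is close to a uniform draw of the self-weights: $1-a_k$ has density proportional to $x^{-\gamma}$ on $(1/K,1)$, with $\gamma\to0$ and $K\to\infty$.

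## 5. DECISION PERFORMANCE

For the error exponent, the benefit of randomization is polynomial. Put

$$\varphi_j(\rho)=\rho^{\lfloor j/2\rfloor}+\rho^{\lceil j/2\rceil},\qquad N=\min\{j\ge1:\varphi_j(1-\theta)<1\}.\tag{11}$$

Since $\theta<1/2$, we have $N\ge3$. In this section $K=n^{1/N}$.

**Theorem 2** *In the setting of Sec. 2, fix $\eta\in(0,1)$. There are constants $c_3,c_4>0$, depending only on $\eta$ and the PMFs, such that the following hold for all large $n$.*

*(a) There is an IID design, independent of the network, such that each cluster of at least $n$ agents satisfies $\mathbb P(I^-\ge c_3n^{1/N})\ge1-\eta$.*

*(b) If $\varphi_{N-1}(1-\theta)\ne1$, there is a network of $n^4$ agents in which every design has a cluster of size $n$ with $\mathbb P(I^+\le c_4n^{1/N})\ge1-\eta$.*

PROOF OF (a) Choose $\rho\in(1-\theta,1)$ with $\varphi_N(\rho)\le1$. Set $W_i=\min\{1,\rho^{-(i+1)}-1\}$ for $i\ge-1$, and $s_i=W_{i-1}-\rho W_i$ for $i\ge0$. We claim that

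$$s_i+s_{i'}\ge0\quad\text{whenever }i+i'\ge N-1.\tag{12}$$

Since $\rho(1+W_i)\le1+W_{i-1}$, we always have $s_i\ge\rho-1$. Since $2\rho^{\lceil N/2\rceil}\le1$, we have $s_i=1-\rho$ for $i\ge\lceil N/2\rceil$. This proves (12) unless $N=2J+1$ and $i=i'=J$. In that case $\varphi_N(\rho)\le1$ gives $W_{J-1}\ge\rho$, so $s_J\ge0$.

Fix a small $\kappa>0$. Draw the $\tau_k$ with density

$$\frac{\kappa}{t^2}\sum_{i\ge0}(W_i-W_{i-1})\,\mathbb I\big(\kappa K^i\le t\le\kappa K^ie^{1/\kappa}\big),\tag{13}$$

and place the remaining probability at $t=\kappa$. The $i$-th term of (13) contributes $W_i-W_{i-1}$ to the mean. Thus $\mathbb E\tau_k\le2$. Also $\mathbb P(\tau_k>y)\le\kappa/y$ for $y\ge\kappa$.

Let $V=\sum_kd_k$, $q_k=d_k/V$ and $y_k=\sqrt\kappa/q_k$. Let $i(k)\ge0$ be the largest $i$ with $\kappa K^i\le y_k$. The products $q_kq_\ell$ sum to at most 1 over the $V$ oriented edges. Hence all but a fraction $\kappa$ of these edges have $q_kq_\ell\le1/(\kappa V)$. For such an edge,

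$$K^{i(k)+i(\ell)+2}>\frac1{\kappa q_kq_\ell}\ge V\ge K^N,$$

so $i(k)+i(\ell)\ge N-1$. Each endpoint of a uniformly chosen oriented edge has law $q$. Averaging over the edges and using (12),

$$\sum_kq_ks_{i(k)}\ge-\kappa,\qquad\sum_kq_kW_{i(k)-1}\ge(1-\kappa)W_0/2.\tag{14}$$

Let $Z=\sum_kq_k\tau_k$. Let $Z'$ retain only the terms with $\tau_k\le y_k$, and $Z''$ only those with $\tau_k\le y_ke^{1/\kappa}/K$. Take $n$ so large that $K\ge e^{1/\kappa}$. From (13),

$$\mathbb EZ'\le\kappa+\sum_kq_kW_{i(k)},\qquad\mathbb EZ''\ge\sum_kq_kW_{i(k)-1}.$$

Both variances are at most $\sum_kq_k^2y_k\mathbb E\tau_k\le2\sqrt\kappa$, and $\mathbb P(Z\ne Z')\le\sum_k\kappa/y_k=\sqrt\kappa$. By (14) and Chebyshev's inequality, for small $\kappa$ we have

$$Z''\ge\rho Z-4\kappa^{1/8},\qquad Z\ge W_0/3,$$

with probability at least $1-5\kappa^{1/4}$.

Take $r=\lfloor e^{-1/\kappa}K\rfloor$. Any $r$ terms of $Z''$ sum to at most $\sqrt\kappa$, so on this event

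$$\Pi_r\le\frac{Z-Z''+\sqrt\kappa}{Z}\le1-\rho+\frac{15\kappa^{1/8}}{W_0}.$$

Choose $\kappa$ so that the right side is below $\theta$ and $5\kappa^{1/4}\le\eta$, and apply Lemma 1. ■

PROOF OF (b) By hypothesis and (11), there is $\rho\in(0,1-\theta)$ with $\varphi_{N-1}(\rho)>1$. Choose $\epsilon\in(0,1)$ so small that

$$\varphi_{N-1}(\rho)\ge1+\epsilon,\qquad\theta_1\triangleq1-\rho\,\frac{(1+\epsilon)^2}{1-\epsilon}>\theta.$$

*Step 1: the graph.* Let $u_j=(1-\rho)\rho^{j-1}$ for $1\le j<N$, and $u_N=\rho^{N-1}$. These numbers sum to 1. Fix a constant $b\ge\max\{4,2/(\epsilon\min_ju_j)\}$. Divide $n$ vertices into classes of sizes $n_j=\lceil bK^j\rceil$ for $j<N$, with the remaining $n_N$ vertices in class $N$. Give each vertex of class $j$ the smallest even degree that is at least $bnu_j/n_j$.

The total degree of class $j$ lies between $bnu_j$ and $(1+\epsilon)bnu_j$. The individual degrees are asymptotic to $u_jK^{N-j}$ for $j<N$, and bounded for $j=N$. For large $n$ they decrease with $j$, so we need (6) only at $r=n_1+\dots+n_j$.

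If $2j\ge N$, then $r\ge b\sqrt n$ and $r(r-1)\ge2bn\ge\sum_kd_k$. If $2j<N$, the classes $N-j,\dots,N$ come after class $j$ and have degrees at most $r$. The right side of (6) is then at least $bn\rho^{N-1-j}$, and the left side is at most $bn(1+\epsilon-\rho^j)$. By convexity, $\rho^j+\rho^{N-1-j}\ge\varphi_{N-1}(\rho)\ge1+\epsilon$. Lemma 2 provides a connected graph $F$ with at most $bn$ edges.

*Step 2: a small set holds mass $\theta_1$.* Let the $\tau_k$ be IID and finitely supported, and set $\lambda=8N/(\eta\epsilon^2)$. For $j<N$, choose a quantile $y_j>0$ with

$$\mathbb P(\tau_1>y_j)\le\lambda/n_j\le\mathbb P(\tau_1\ge y_j).$$

Then $m_j=\mathbb E\min(\tau_1,y_j)\ge\lambda y_j/n_j$. The averages of $\min(\tau_k,y_j)$ over class $j$ and over class $j+1$ each have mean $m_j$ and variance at most $y_jm_j/n_j\le m_j^2/\lambda$. With probability at least $1-\eta/4$, all these averages lie within a factor $1\pm\epsilon$ of their means.

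Let $Q$ consist of class 1 and, for each $j<N$, the vertices of class $j+1$ with $\tau_k>y_j$. Then $\mathbb E|Q|\le n_1+\lambda\sum_{j<N}n_{j+1}/n_j=O(K)$. Hence $|Q|\le r$ with probability at least $1-\eta/4$, for some $r=O(K)$ that does not depend on the law of $\tau_1$.

Let $T_j$ be the average of $\tau_k$ over class $j$, and let $T_j'$ be the same average with the terms in $Q$ replaced by zero. On the events above,

$$T_1'=0,\qquad T_{j+1}'\le\frac{1+\epsilon}{1-\epsilon}\,T_j,\qquad T_N'\le T_N.$$

Since $u_{j+1}=\rho u_j$ for $j\le N-2$, and $u_N=\rho u_{N-1}+\rho u_N$,

$$\sum_ju_jT_j'\le\rho\,\frac{1+\epsilon}{1-\epsilon}\sum_ju_jT_j.$$

Rounding the degrees costs one more factor $1+\epsilon$, so the Perron mass outside $Q$ is at most $1-\theta_1$. Thus $\mathbb P(\Pi_r\ge\theta_1)\ge1-\eta/2$.

*Step 3: planting.* Put $\theta''=(\theta+\theta_1)/2$. Let $f$ equal 0 for $\Pi_r\le\theta''$, equal 1 for $\Pi_r\ge\theta_1$, and be linear in $\Pi_r$ in between. Lemma 3 gives a network in which every design has a cluster with $\mathbb P(\Pi_r\ge\theta'')\ge1-\eta$. Lemma 1 completes the proof. ■

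The optimal power $1/N$ is a staircase function of $\theta$. It equals $1/3$ for $(3-\sqrt5)/2<\theta<1/2$ and $1/4$ for $1-1/\sqrt2<\theta<(3-\sqrt5)/2$, and it is asymptotic to $\theta/\log4$ as $\theta\to0$. The PMFs $[0.9,0.1]$ and $[0.1,0.9]$ have $\theta=4/9$, so the optimal exponent has order $n^{1/3}$. The four PMFs of [1, Eq. (25)] with $\alpha=0.2$ have $\theta\approx0.123$, which gives $n^{1/11}$.

## 6. CONCLUSION

We determined the worst-case benefit of self-weights that are fixed in advance, under error-free clustering and slow adaptation. Randomization raises the variance reduction from less than 4 to $(1+o(1))\log_4n$, and the error exponent from a constant to order $n^{1/N}$. The remaining gap to linear growth is the price of constant self-weights, since the cluster-dependent choice $a_k=1-d_k/S$ makes (2) uniform. The optimal exponent at the jumps of the staircase, time-varying designs, and restricted families such as geometric networks are left open.
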